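# How Far Can Repeated Denoising Move an Image?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The tail of guided diffusion sampling has been modeled as a composition of denoisers, steered by the conditional PCA of an intermediate image. If this PCA has almost no variance, must the image stay almost fixed? We determine the worst case over all dimensions, data distributions and nonincreasing noise schedules. Let $\varepsilon$ bound the average eigenvalue of the denoiser Jacobian at a guidance switch, let $\delta$ bound the per-coordinate KL divergence between the two noisy classes, and put $\theta=\max(\varepsilon,\delta^{2/3})$. After $s$ ideal denoising steps, the largest squared displacement from the first estimate, relative to the noise energy, is of order $\theta^{2^{1-s}}$. Each step takes a square root. This lasts for about $\log_2\log(1/\theta)$ steps, and $k$ further steps give $(1+o(1))\,k\log k$. The upper bounds need no smoothness assumption. The lower bounds hold in directions that the conditional PCA misses entirely.

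## 1 Introduction

What is left for a denoiser to do once an image has been denoised? Anonymous (2027) study this situation through guidance switching. One class produces a noisy *canvas* $y$, and another class supplies the *brush* that completes it. They model the completion by feeding each clean estimate back into a denoiser $g$, and they approximate the result of $s$ steps by

$$y+\sum_{n=0}^{s-1}Jg(y)^n\big(g(y)-y\big).\tag{1.1}$$

For an ideal denoiser, $Jg(y)$ is a scaled conditional covariance (Kadkhodaie et al., 2024). The completion then resembles power iteration on a conditional PCA.

This picture suggests that the conditional variance limits what the brush can change. A canvas with almost one plausible completion should be finished after a single stroke. But the second stroke acts on a clean estimate, which is far from a typical noisy image. Nothing in the definition of the first covariance constrains what happens there.

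Existing guarantees leave the matter open. The error bound for (1.1) involves a Lipschitz constant of the Jacobian and the sizes of the steps themselves. The ascent property of mean shift (Comaniciu & Meer, 2002; Carreira-Perpiñán, 2007) bounds the motion through the information that the canvas carries about the clean image. That information can be arbitrarily large while the conditional variance tends to zero.

**Contributions.** We show that the conditional variance and the mismatch between the classes control the whole composition, with no dependence on dimension, entropy or smoothness. The control weakens by one square root per step. We construct classes that match the bound, up to universal constants, for every number of steps. For long tails we also obtain the exact leading constant.

## 2 Creativity via Repeated Denoising

Gaussian classes behave as power iteration predicts. With unit noise and no switch, (1.1) is exact for a repeated denoiser. If the Jacobian has eigenvalues $\kappa_1,\dots,\kappa_d$ with average $\varepsilon$, the expected squared distance between the first and the $s$-th estimate is

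$$\sum_{\ell}\frac{\kappa_\ell^2(1-\kappa_\ell^{s-1})^2}{1-\kappa_\ell}\le (s-1)\,\varepsilon d .$$

Moving as far as the noise itself therefore takes at least $1/\varepsilon$ steps.

An informal example shows how other classes can be much faster. Suppose a region of the image holds one of many textures, each with energy $\rho$ per coordinate. About $(1+\rho)^{d/2}$ such textures can be told apart through the noise. Give a blank region roughly as much prior mass as all the textures together. At a clean texture, the blank then loses by only $\rho-\log(1+\rho)\approx\rho^2/2$ in normalized log-likelihood. An advantage of order $\rho^2$, gained elsewhere in the image, is enough to trigger a change of energy $\rho$. We will see that this effect can be chained, and that no class does better.

## 3 The Composed Denoising Mechanism

Let the target class $\mu$ and the source class $\mu'$ be laws on $\mathbb R^d$ with finite second moments. The target posterior and ideal denoiser are

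$$\nu_{\sigma,x}(dz)\propto e^{-|z-x|^2/2\sigma^2}\mu(dz),\qquad g_\sigma(x)=\int z\,\nu_{\sigma,x}(dz),$$

and $Jg_\sigma(x)=\sigma^{-2}\operatorname{Cov}(\nu_{\sigma,x})$. The switch occurs at noise level $\sigma_0$. Write $p$ and $q$ for the convolutions of $\mu$ and $\mu'$ with $\mathcal N(0,\sigma_0^2I)$. For a schedule $\sigma_0\ge\sigma_1\ge\dots>0$, the tail is

$$x_0=Y\sim q,\qquad x_{n+1}=g_{\sigma_n}(x_n).\tag{3.1}$$

A constant schedule gives *time-frozen* denoising. This is the composition of Anonymous (2027) with signal coefficient one. In their parametrization, it corresponds to multiplying each estimate by the next signal coefficient before reusing it.

Fix $\varepsilon\in(0,1]$ and $\delta\in[0,1]$. We call a pair of classes *admissible* if

$$\frac1d\,\mathbb E\operatorname{tr}Jg_{\sigma_0}(Y)\le\varepsilon,\qquad \frac1d\,\mathrm{KL}(q\,\|\,p)\le\delta .$$

Both conditions concern only the moment of the switch. We study

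$$\mathcal R_s(\varepsilon,\delta)=\sup\frac{\mathbb E|x_s-x_1|^2}{d\,\sigma_0^2},$$

where the supremum runs over dimensions, schedules and admissible pairs. Without a switch, the first condition bounds the normalized Bayes risk, and the ratio above is the excess risk from denoising $s$ times. By scaling, we take $\sigma_0=1$ and write $g=g_1$.

## 4 Tail Denoising as Repeated Square Roots

Set

$$\theta=\max(\varepsilon,\delta^{2/3}),\qquad n_*=1+\big\lfloor\log_2\log(e/\theta)\big\rfloor .$$

**Theorem 4.1.** *There are universal constants $c,C>0$ with the following properties.*

1. *For $2\le s\le n_*+1$,*
$$c\,\theta^{2^{1-s}}\le\mathcal R_s(\varepsilon,\delta)\le C\,\theta^{2^{1-s}}.$$
2. *For $s=n_*+1+k$ with $k\ge1$,*
$$c\,k\log(1+k)\le\mathcal R_s(\varepsilon,\delta)\le C\,k\log(1+k).$$
*Moreover, $\mathcal R_s(\varepsilon,\delta)/(k\log k)\to1$ as $k\to\infty$, uniformly in $\varepsilon$ and $\delta$.*

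Without a switch, the successive worst-case displacements are of order $\varepsilon^{1/2},\varepsilon^{1/4},\varepsilon^{1/8},\dots$. They reach the noise energy after about $\log_2\log(1/\varepsilon)$ steps, compared with $1/\varepsilon$ for Gaussians. After that, no eigenvalue can sustain exponential growth of the displacement.

Section B proves the upper bounds using two ideas.

**Motion spends information.** To move the image, the posterior must shift toward completions that carry less information about the canvas. The capacity of the Gaussian channel limits how much can be given up within a given distance. We track a slack $\Lambda_n$ in this comparison. While it is small, the squared displacement is $O(\sqrt{\Lambda_n+\theta})$.

**A reflected canvas limits the slack.** The slack grows when a new step aligns with the earlier motion, and Cauchy–Schwarz alone would allow a cube root per step. However, small slack means that canvases are nearly Gaussian around a posterior sample. Reflecting a canvas through that sample gives another nearly typical canvas. The next posterior cannot explain this new canvas better than its own posterior does. This limits the alignment and yields the square root.

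## 5 Tail Denoising Beyond Conditional PCA

The lower bounds hold in a stronger form, proved in Section C.

**Proposition 5.1.** *Fix $\varepsilon,\delta$ and $s\ge2$. There are admissible pairs with $d\to\infty$, and coordinate projections $\Pi$, for which time-frozen denoising satisfies the following with probability tending to one.*

1. *The norm of $Jg(Y)-\frac12\Pi$ is exponentially small in $d$.*
2. *The quantity $|(I-\Pi)(x_s-x_1)|^2/d$ obeys the lower bounds of Theorem 4.1, including the asymptotic one.*

*If $\theta=\varepsilon$, the two classes coincide. Otherwise $\Pi=0$.*

In these examples, (1.1) predicts an exponentially small change outside the range of $\Pi$ after the first step. The same lower bounds therefore apply to the error of the power-iteration prediction.

To chain the effect from Section 2, we let two completions tie, each erasing a different texture. Their average retains half of each texture. No clean image looks like this, so erasing both now brings a large likelihood advantage. That advantage pays for the next, larger pair of textures.

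## 6 Nearly Mixable Distributions

Anonymous (2027) find that switches work best between classes that are hard to distinguish at the switching noise level. Theorem 4.1 gives the worst-case effect of the remaining mismatch. Even when the conditional variance is negligible, a mismatch $\delta$ permits displacements of order

$$\delta^{1/3},\quad\delta^{1/6},\quad\delta^{1/12},\ \dots$$

For $\delta=0$ and fixed $s$, the displacement instead vanishes with the conditional variance, uniformly over classes. A switch is thus a second source of motion, and the Jacobian at the canvas need not show any sign of it.

## 7 Discussions

We determined how far composed ideal denoisers can move an image, given the conditional variance and the class mismatch. The result has four limitations. (1) It concerns the composition (3.1), and makes no claim about DDIM itself. (2) We use exact denoisers and no extra guidance weight. (3) The extremal classes need high dimension and exact ties, and they are not models of natural images. (4) We do not identify the best constants in the square-root regime.

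## 8 AI Disclosure

This paper was written by an AI system. It reports no experiments, and its proofs have not been machine-checked.

## A Additional Related Work

Time-frozen denoising is Gaussian mean shift, which is an EM algorithm (Carreira-Perpiñán, 2007). Yamasaki & Tanaka (2023) prove convergence and finite path length for a fixed dataset. Our inequality (B.2) is the usual EM ascent inequality. Used alone and without a switch, it bounds the normalized displacement by $(s-1)(\varepsilon+2I(X;Y)/d)$, where $X$ is the clean image. Theorem 4.1 removes the mutual information.

Other work analyzes denoisers inside restoration algorithms. Pesme et al. (2025) obtain rates for log-concave priors, Wolf et al. (2026) give recovery bounds involving a Lipschitz constant of the denoiser, and Hurault (2026) proves convergence under annealing. Shi et al. (2026) study a related noise-free iteration empirically. The preprint arXiv:2612.37978 gives sharp distribution-free bounds on the posterior covariance of a single denoiser, with examples that mix random atoms and a Gaussian. We know of no earlier bound on a composition in terms of its initial conditional variance and mismatch alone.

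Several of our tools are borrowed. That codes near capacity have nearly Gaussian outputs is the theme of Shamai & Verdú (1997), and random spherical codes go back to Shannon (1959). Turning ascent into a distance bound is the "improve or localize" argument of Jin et al. (2018). Section C.4 is inspired by the funnel of Neal (2003).

## B Upper Bounds for Denoiser Compositions

### B.1 Ascent and the information budget

For random vectors, write $\langle U,V\rangle=\mathbb E[U\cdot V]/d$, with associated norm $\|\cdot\|$. Let $\gamma=\mathcal N(0,I)$. We use the inequality of Talagrand (1996), which states that $W_2^2(\pi,\gamma)\le2\,\mathrm{KL}(\pi\|\gamma)$ for every law $\pi$ on $\mathbb R^d$. We also use the Gibbs variational principle,

$$\int|z-x|^2\pi(dz)+2\sigma^2\,\mathrm{KL}(\pi\|\mu)\ \ge\ -2\sigma^2\log\int e^{-|z-x|^2/2\sigma^2}\mu(dz),\tag{B.1}$$

with equality for $\pi=\nu_{\sigma,x}$.

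Let $\nu_n=\nu_{\sigma_n,x_n}$, whose mean is $x_{n+1}$. Define

$$a_n=\|x_{n+1}-x_n\|,\qquad v_n=\tfrac1d\,\mathbb E\operatorname{tr}\operatorname{Cov}(\nu_n),$$
$$K_n=\tfrac2d\,\mathbb E\,\mathrm{KL}(\nu_n\|\mu),\qquad D_n=K_0-K_n.$$

Thus $v_0\le\varepsilon$. Taking $x=Y$ and $\pi=\mu$ in (B.1) shows that $a_0$ and $K_0$ are finite. Taking $x=x_n$, $\sigma=\sigma_n$ and $\pi=\nu_{n-1}$ shows that the later quantities are finite and satisfy

$$a_n^2+v_n-v_{n-1}\le\sigma_n^2(D_n-D_{n-1}).\tag{B.2}$$

Summation by parts gives

$$\sum_{i=1}^na_i^2+v_n\le v_0+\sum_{i=1}^{n-1}(\sigma_i^2-\sigma_{i+1}^2)D_i+\sigma_n^2D_n.\tag{B.3}$$

We now introduce a second canvas. Given $Y$, draw $X\sim\nu_0$ and $X_n\sim\nu_n$ for $n\ge0$, all independently. Then draw $Y'$ from the conditional law of $Y$ given $X$, using fresh randomness. The pairs $(X,Y')$ and $(X,Y)$ have the same law, and $Y',X_0,X_1,\dots$ are independent given $Y$. Put

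$$b=\mathbb E[Y'\mid Y],\qquad N=\|Y-X\|^2,\qquad N_n=\|Y'-X_n\|^2,$$
$$S_n=\|X_n-b\|^2=\|x_{n+1}-b\|^2+v_n .$$

Conditional independence gives $N_n=\|Y'-b\|^2+S_n$. Finally, define the slack

$$\Lambda_n=N_n-N-D_n+2\delta,\qquad\lambda_n=\max(\Lambda_n,\theta).$$

**Lemma B.1.** *Let $\pi_n$ be the conditional law of $Y'-X_n$ given $X_n$. Then*

$$\tfrac2d\,\mathbb E\,\mathrm{KL}(\pi_n\|\gamma)\le\Lambda_n.\tag{B.4}$$

*Moreover, $\|x_1-b\|^2\le2\delta$, $S_0\le3\theta$, $\Lambda_0\le7\theta$, and*

$$S_n\le10\sqrt{\lambda_n}+\lambda_n,\tag{B.5}$$
$$D_n\le\min\big\{S_n+7\theta,\ 3+\log(11+S_n)\big\}.\tag{B.6}$$

*Proof.* With $h$ denoting differential entropy, the left side of (B.4) equals

$$N_n+\log(2\pi)-\tfrac2dh(q)+\tfrac2dI(Y';X_n).$$

Data processing gives $I(Y';X_n)\le I(Y;X_n)\le dK_n/2$. The equality case of (B.1) gives

$$-\tfrac2dh(q)=\tfrac2d\mathrm{KL}(q\|p)+\tfrac2d\mathbb E\log p(Y)\le2\delta-\log(2\pi)-N-K_0 .$$

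This proves (B.4).

The law of $(X,Y)$ has divergence $\mathrm{KL}(q\|p)$ from $\mu(dx)\,\mathcal N(x,I)(dy)$, because both have the same conditional law of $X$ given $Y$. By the chain rule, the conditional law of $Y-X$ given $X$ has expected divergence at most $\delta d$ from $\gamma$. Let $M=\mathbb E[Y\mid X]$. Talagrand's inequality, applied to this bound and to (B.4), yields

$$\|M-X\|^2\le2\delta,\qquad|\sqrt N-1|\le\sqrt{2\delta},\qquad\sqrt{N_n}\le1+\sqrt{\Lambda_n}.$$

In particular, $1-3\sqrt\delta\le N\le6$. Since $b-x_1=\mathbb E[M-X\mid Y]$, we get $\|x_1-b\|^2\le2\delta$. As $\delta\le\theta$, also $S_0\le3\theta$.

Expanding $Y'-X_0=(Y'-X)+(X-X_0)$ gives

$$N_0=N+2v_0+2\langle M-X,X-x_1\rangle .$$

The last term has absolute value at most $2\delta+v_0$. Hence $N-2\delta\le N_0\le N+3\varepsilon+2\delta$, so $\Lambda_0\le7\theta$ and $N_0\le11$. Now

$$S_n=S_0+N_n-N_0\le8\sqrt\theta+2\sqrt{\Lambda_n}+\Lambda_n,$$

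which gives (B.5).

Since $\Lambda_n\ge0$, we have $D_n\le\Lambda_0+S_n-S_0\le S_n+7\theta$. The Gaussian maximizes entropy at a given second moment, so (B.4) also implies $N_n-1-\log N_n\le\Lambda_n$. Therefore $D_n\le3+\log N_n\le3+\log(11+S_n)$. ∎

### B.2 Reflecting the canvas

**Lemma B.2.** *If $n\ge1$ and $\sigma_n^2\ge\frac12$, then*

$$\lambda_n\le200\big(\sqrt{\lambda_{n-1}}+\lambda_{n-1}\big).$$

*If $\sigma_1^2\ge\frac12$, then also $\lambda_1\le104\,\theta$.*

*Proof.* Let $c_n=\langle x_n-b,\,x_{n+1}-x_n\rangle$. We have

$$N_n-N_{n-1}=S_n-S_{n-1}=2c_n+a_n^2+v_n-v_{n-1}.$$

Using (B.2) and $0\le\sigma_n^{-2}-1\le1$,

$$\Lambda_n-\Lambda_{n-1}\le2c_n-(\sigma_n^{-2}-1)(a_n^2+v_n-v_{n-1})\le2c_n+v_{n-1}.\tag{B.7}$$

For $n=1$, put $z=\lambda_1/\theta\ge1$. By (B.5) and $\delta\le\theta^{3/2}$,

$$c_1\le\|x_1-b\|\,\|x_2-b\|\le\sqrt{2\delta S_1}\le\theta\sqrt{22z}.$$

Thus $z\le8+2\sqrt{22z}\le52+z/2$, which proves the second claim.

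For general $n$, write $U=X_{n-1}$. Since $\gamma$ is symmetric, the $W_2$ distance between $\pi_{n-1}$ and its reflection through the origin is at most $2W_2(\pi_{n-1},\gamma)$. Take an optimal coupling of these two laws, measurably in $U$. By (B.4) and Talagrand's inequality, it produces a vector $\tilde Y$, drawn from $(Y',U)$ with fresh randomness, such that

$$(\tilde Y,U)\overset{\text{law}}{=}(Y',U),\qquad\eta:=\tilde Y+Y'-2U,\qquad\|\eta\|\le2\sqrt{\Lambda_{n-1}}.$$

Apply (B.1) with $x=\tilde Y$, $\sigma=1$ and $\pi=\nu_n$. The vector $X_n$ is independent of $\tilde Y$ given $Y$, and $\tilde Y\sim q$. Taking expectations gives $\|\tilde Y-X_n\|^2+K_n\ge N+K_0$, and hence

$$\|\tilde Y-X_n\|^2-N_n\ge-\Lambda_n .$$

Because $\|\tilde Y-U\|=\|Y'-U\|$, the left side equals

$$-2\langle\tilde Y-Y',X_n-U\rangle=4\langle Y'-U,X_n-U\rangle-2\langle\eta,X_n-U\rangle .$$

Given $Y$, the vectors $Y',U,X_n$ are independent with means $b,x_n,x_{n+1}$. So $\langle Y'-U,X_n-U\rangle=v_{n-1}-c_n$, and we obtain

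$$4c_n\le\Lambda_n+4v_{n-1}+4\sqrt{\Lambda_{n-1}}\big(\sqrt{S_n}+\sqrt{S_{n-1}}\big).$$

Combining this with (B.7),

$$\Lambda_n\le2\Lambda_{n-1}+6v_{n-1}+4\sqrt{\Lambda_{n-1}}\big(\sqrt{S_n}+\sqrt{S_{n-1}}\big).$$

Put $\lambda=\lambda_{n-1}$. By (B.5), $v_{n-1}\le10\sqrt\lambda+\lambda$ and $\sqrt{S_i}\le5+\sqrt{\lambda_i}$. Therefore

$$\lambda_n\le12\lambda+100\sqrt\lambda+4\sqrt{\lambda\lambda_n}\le20\lambda+100\sqrt\lambda+\lambda_n/2 .$$

This proves the first claim. ∎

### B.3 Accumulation over the tail

*Proof of the upper bounds in Theorem 4.1.* Since $\|x_s-x_1\|\le\sqrt{S_{s-1}}+\sqrt{2\delta}$, it suffices to bound $S_{s-1}$. Define

$$u_0=200\,\theta,\qquad u_n=200\big(\sqrt{u_{n-1}}+u_{n-1}\big).$$

We claim that $S_n\le u_n$. This holds for $n=0$. While $\sigma_n^2\ge\frac12$, Lemma B.2 gives $\lambda_n\le u_{n-1}$ by induction, and (B.5) gives the claim. Once $\sigma_n^2<\frac12$, the induction hypothesis, (B.3) and (B.6) give $a_n^2+v_n\le2u_{n-1}+S_n/2$. Then

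$$S_n\le3\|x_n-b\|^2+\tfrac32(a_n^2+v_n)\le6u_{n-1}+\tfrac34S_n,$$

so $S_n\le24u_{n-1}\le u_n$.

Let $h_n=\theta^{2^{-n}}$ and $z_n=u_n/h_n$. Since $h_{n-1}=h_n^2$,

$$z_n=200\big(\sqrt{z_{n-1}}+h_nz_{n-1}\big)\le200^2+\big(\tfrac14+200h_n\big)z_{n-1}.$$

The definition of $n_*$ gives $\log(1/h_n)\ge2^{n_*-n-1}-1$. For $n\le n_*-4$, this implies $200h_n\le\frac14$ and hence $z_n\le2\cdot200^2$. At most four further steps lead to $n_*$, and $h_n\le1$ throughout. So $z_n\le C$ for all $n\le n_*$, which proves the first upper bound.

For $s=n_*+1+k$, put $Q=\max_{n<s}S_n$ and $B=4+\log(11+Q)$. By (B.3) and (B.6), $\sum_{i=1}^na_i^2+v_n\le B$ for every $n<s$. Since $S_n\le C$ for $n\le n_*$, Cauchy–Schwarz over the last $k$ steps gives

$$Q\le\big(\sqrt C+\sqrt{kB}\big)^2+B .$$

This forces $Q=O(k\log(1+k))$. Substituting back gives $B\le(1+o(1))\log k$, and then $Q\le(1+o(1))\,k\log k$. All constants are universal. ∎

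## C Classes That Attain the Bounds

We prove Proposition 5.1, which implies the lower bounds in Theorem 4.1. Throughout, $d\to\infty$ with all other parameters fixed. Statements about costs hold up to $o(1)$ and with probability tending to one.

### C.1 Blocks and costs

Define the *cost* of a law $\pi$ at $x$ as

$$-\tfrac2d\log\int e^{-|z-x|^2/2}\,\pi(dz).$$

Costs are nonnegative and add over product factors. A block of *fraction* $f$ has $\lfloor fd\rfloor$ coordinates. At a point $x$ of this block with *energy* $u=|x|^2/d=O(1)$, we use three kinds of factor.

- The point mass at zero has cost $u$. To *erase* a block is to use this factor there.
- The Gaussian $\mathcal N(0,AI)$ has cost $f\log(1+A)+u/(1+A)$ and posterior mean $\frac A{1+A}x$.
- A *code* of power $P$ and rate $R$ is uniform on $\lceil e^{Rfd/2}\rceil$ words, drawn independently and uniformly from the sphere of radius $\sqrt{Pfd}$.

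Let $V$ be one word of a code, and let $x$ be independent of the other words. The contribution of $V$ and the total contribution of the other words have costs

$$fR+|x-V|^2/d\qquad\text{and at least}\qquad f\log(1+P)+\frac u{1+P}.\tag{C.1}$$

To see the second bound, note that a $\mathcal N(0,PI)$ vector lies within distance one of the sphere with probability bounded below. Projecting it to the sphere then changes the exponent by $O(\sqrt d)$. The expected contribution of the other words is thus at most $e^{O(\sqrt d)}$ times the Gaussian integral, and Markov's inequality applies.

When $R<\log(1+P)$, (C.1) has three consequences. The code costs at least $fR$ at every such $x$. It costs $fR$ at $V$, and $fR+f$ at $V$ plus standard noise. At those two points its posterior is concentrated on $V$, up to exponentially small mass.

The target $\mu$ will be a finite mixture of products of these factors, with unused coordinates set to zero. A component with *penalty* $w$ has weight proportional to $e^{-wd/2}$, and we include $w$ in its cost. One *base* component has penalty zero, and all others have positive penalties. We may therefore assume that the canvas comes from the base. In each code block, $V$ denotes the word that generated it.

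For every such mixture, the posterior second moment gives

$$\operatorname{tr}Jg(x)=O(d+|x|^2).\tag{C.2}$$

Components whose cost exceeds the minimum by a fixed amount change the posterior mean and covariance by exponentially small amounts. We will exhibit points $\xi_0=Y,\xi_1,\dots,\xi_s$ of bounded energy, depending only on $Y$ and the words $V$, for which $g(\xi_n)-\xi_{n+1}$ is exponentially small. By (C.2), $g$ is $O(d)$-Lipschitz near them. As $s$ is fixed, $x_n-\xi_n$ is then exponentially small too.

### C.2 The trigger block

Fix $\beta\in(0,\frac14]$. We first construct a block of fraction at most $\beta$ with two properties.

- At the canvas, erasing it strictly raises the cost.
- After one denoising step, erasing it lowers the cost by at least $\beta\theta/16$.

**Using conditional variance.** If $\theta=\varepsilon$, take $\mu'=\mu$ and use $\mathcal N(0,I)$ on a fraction $f=\beta\varepsilon$. At the canvas, its cost is $f(1+\log2)<2f$. One step halves the block, which then has energy $f/2$. Erasing now saves $f(\log2-\frac14)\ge\beta\theta/16$. Let $\Pi$ project onto this block.

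**Using a switch.** If $\theta>\varepsilon$, use a code on a fraction $\beta$, with power $P=\delta^{1/3}/4$ and rate $P+P^2$. Obtain $\mu'$ from $\mu$ by multiplying this block by $1+2P$. The block will be erased in all components except the base, so convexity of KL gives $\mathrm{KL}(q\|p)\le2\beta P^3d\le\delta d$.

The canvas has energy $\beta(1+P)(1+4P^2)$ in this block, which is also the cost of zero. By (C.1), the word $V$ costs at most $\beta(1+P+2P^2)$, and the other words cost at least $\beta(1+P+\frac72P^2)$. So $V$ is strictly cheapest, and one step leads to $V$. At $V$ the code costs $\beta(P+P^2)$, because $\log(1+P)+P/(1+P)>P+P^2$ for $0<P\le\frac14$. Erasing saves $\beta P^2=\beta\theta/16$. Let $\Pi=0$.

### C.3 How ties produce square roots

Fix $\ell\ge1$. For $0\le j\le\ell$, put

$$f_j=2^{j-\ell}\beta/4,\qquad P_j=\tfrac18\,\theta^{2^{-j}},\qquad\rho_j=f_jP_j .$$

For $j\ge1$, these satisfy $\rho_jP_j=\rho_{j-1}/4$. Level $0$ is the trigger. Each level $j\ge1$ has two blocks of fraction $f_j$, carrying codes of power $P_j$ and rate $P_j-P_j^2<\log(1+P_j)$. These blocks have total fraction at most $\beta$. Erasing one block of level $j\ge1$ has the following effects.

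- At $V$, it raises the cost by $\rho_jP_j=\rho_{j-1}/4$.
- At $V/2$ or $0$, it lowers the cost by at least $\rho_j(1-P_j)-\rho_j/4\ge\rho_j/2$.

The saving from the trigger after one step is likewise at least $\rho_0/2$.

The base, which we count as level $0$, erases nothing. For each $j\ge1$, add two *level-$j$ components* with penalty $w=\rho_0/8$. Each erases all lower levels and a different one of the two level-$j$ blocks.

At the canvas, the base is cheapest in every block. So $\xi_1$ holds the denoised trigger and the word $V$ in every other block. This also proves the first assertion of Proposition 5.1. For $1\le j\le\ell$, let $\xi_{j+1}$ equal $0$ below level $j$, equal $V/2$ in both blocks of level $j$, and equal $V$ above it.

At $\xi_j$, compare a component of level $i-1$ with one of level $i$. The latter erases one more block of level $i-1$ and one block of level $i$. For $i=1$, it also adds the penalty $w$.

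- If $i>j$, both blocks are at $V$, so the cost rises.
- If $i=j$, the cost falls by at least $\rho_{j-1}/2-\rho_{j-1}/4-w>0$.
- If $i<j$, the first block is at $0$, and the cost falls by at least $\rho_i/2-w>0$.

The two level-$j$ components are therefore strictly cheaper than all others. They share their penalty and their factors outside level $j$. Within that level, their codes have equal sizes and their words have equal norms. Their posterior masses thus agree up to an exponentially small relative error. Averaging their means gives $\xi_{j+1}$, as required.

The two blocks of level $\ell$ alone give

$$\frac1d\big|(I-\Pi)(\xi_{\ell+1}-\xi_1)\big|^2\ge\frac{\rho_\ell}2=\frac\beta{64}\,\theta^{2^{-\ell}}.\tag{C.3}$$

Taking $\beta=\frac14$ and $\ell=s-1$ proves the lower bound for $s\le n_*+1$. Since $\theta^{2^{-n_*}}\ge1/e$, it also proves the lower bound for any bounded range of $k$.

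### C.4 Long tails

Take $\ell=n_*$, so that $\rho_\ell\ge\beta/90$. Let $k$ be large in terms of $\beta$, and put $A=k/\log^2k$ and $\alpha=A/(1+A)$.

Add two *reservoir* blocks of fractions $f'=\beta/400$ and $f''=1-3\beta$, and one *axis* coordinate. In all previous components, the axis is zero and the reservoirs carry codes of power $A$ and rate $\log A$. At any point $tV$ with $0\le t\le1$, replacing such a code by $\mathcal N(0,AI)$ raises the cost by less than twice its fraction. At $V$ and at the canvas, the increase is strictly positive.

Choose $w'\in(w,2w)$ and $\tau\in(\beta,2\beta)$, and set

$$H=f''\log(1+A),\qquad r^2=\frac H{(1+\tau)k}.$$

Add the following components.

- $G_1$ has penalty $w$ and erases all levels. It uses $\mathcal N(0,AI)$ in the first reservoir, the code in the second, and zero on the axis.
- $G_2$ has penalty $w'$. It uses $\mathcal N(0,AI)$ in the second reservoir and zero everywhere else.
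- For $1\le i\le k$, $T_i$ is the point mass at position $ir\sqrt d$ on the axis, with penalty $w'+H(1-i/k)$.

The base remains cheapest at the canvas. Let $u'$ and $u''$ be the energies in the reservoirs. Three comparisons determine the rest of the trajectory.

First, $G_1$ costs more than level $\ell$ at $\xi_1,\dots,\xi_\ell$. From $\xi_{\ell+1}$ onward, it is cheaper than level $\ell$ by at least $\rho_\ell/2-2f'>0$. By Section C.3, it is then cheaper than every level.

Second, the cost of $G_2$ minus that of $G_1$ is

$$w'-w+\alpha u'-f'\log(1+A)+\Delta.\tag{C.4}$$

Here $\Delta<2$, and $\Delta$ is a positive constant while the second reservoir is at $V$. For large $k$, (C.4) is positive at the initial energy $u'=f'A$ and negative whenever $u'\le1$.

Third, at axis position $mr\sqrt d$ with $m$ a nonnegative integer, the cost of $T_i$ minus that of $G_2$ is

$$\alpha u''+r^2\big[(i-m)^2-m^2-(1+\tau)i\big].\tag{C.5}$$

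The bracket vanishes at $i=0$, and its unique minimum over integers is at $i=m+1$. For $m=0$, some $T_i$ beats $G_2$ exactly when $\alpha u''<\tau r^2$. This fails at the initial energy $u''=f''A$.

The trajectory is therefore unchanged up to $\xi_{\ell+1}$. It then passes through three phases.

1. $G_1$ is cheapest. It erases all levels and multiplies the first reservoir by $\alpha$ at each step, until (C.4) is negative.
2. $G_2$ is cheapest. It erases the first reservoir and multiplies the second by $\alpha$ at each step, until $\alpha u''<\tau r^2$.
3. The trajectory visits $T_1,T_2,\dots$ in order, by (C.5).

We choose $w'$ and $\tau$ outside countable sets so that neither transition has a tie. The first two phases last $O(A\log k)=o(k)$ steps. After the $k$ steps that follow $\xi_{\ell+1}$, the energy on the axis is

$$(1-o(1))\,k^2r^2\ \ge\ (1-o(1))\,\frac{1-3\beta}{1+2\beta}\,k\log k .$$

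Here $o(1)$ refers to $k\to\infty$, at a rate depending only on $\beta$. A fixed $\beta$ gives the lower bound of order $k\log k$, and letting $\beta\to0$ gives the leading constant one.

It remains to fix the codes and check admissibility, for this construction and for the one in Section C.3. The finitely many events above hold jointly with probability tending to one. Some deterministic choice of codes therefore has the same property. For that choice, $\operatorname{tr}Jg(Y)/d$ tends in probability to $\beta\varepsilon/2$ or to $0$, and (C.2) makes it uniformly integrable. Its expectation is at most $\varepsilon$ for large $d$. The KL condition was checked in Section C.2. This proves Proposition 5.1 and completes the proof of Theorem 4.1. ∎
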